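# Attraction to Non-Stationary Controllers in Convex-Concave Linearization Methods for BMIs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex-concave linearization method for bilinear matrix inequalities (BMIs) is analyzed on the spectral abscissa problem. It is shown that the method can drive the Lyapunov matrix to singularity and stall at a controller where the spectral abscissa is smooth and has nonzero gradient. For a controllable second-order plant with full state feedback, the method, started from its standard initial point, never finds a stabilizing gain. Changing the decomposition does not remove this effect. Almost any gain, in suitable state coordinates, traps an open set of starting points for all decompositions with a given curvature bound. A positive lower bound on the Lyapunov matrix turns these traps into delays. With such a bound the method approaches the optimal decay rate of every state feedback problem, without any boundedness assumption on the iterates.

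## 1. Introduction

Many controller design problems lead to BMI constraints, which are often handled by solving a sequence of problems with linear matrix inequality (LMI) constraints. The simplest scheme alternates between the controller and the Lyapunov matrix. It is known to stop at points that are not locally optimal, see Helton and Merino [3].

Tran Dinh *et al* [9] proposed instead to write the bilinear mapping as a difference of two positive semidefinite convex (psd-convex) mappings and to linearize the concave part. All variables then move together. Simon and Wertz [8] cite this method as a rare iterative LMI algorithm that is guaranteed to reach local optima. Related overestimates were developed in [10], by Lee and Hu [5], by Warner and Scruggs [12] and by Sebe [7]. Lipp and Boyd [6] treated general cone constraints.

The convergence theorems for these methods are conditional. Those in [9, 10] describe accumulation points of the primal-dual sequence. Those of Lee and Hu [5] and Dolgopolik [2] use constraint qualifications. For a quadratic cost, Lee [4] recently proved that the stabilizing accumulation points of a Gramian-based iteration are stationary, and noted that its iterates may approach the stability boundary.

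We consider the plant $\dot\xi=A\xi+Bu$ with feedback $u=FC\xi$, where $\xi\in\mathbb R^n$ and $F\in\mathbb R^{n_u\times n_y}$. Let $\alpha(F)$ be the largest real part of the eigenvalues of $A_F:=A+BFC$. In [9, Section 5.2], $\alpha$ is minimized by solving
$$
\max_{F,P,\beta}\ \beta\quad\text{s.t.}\quad (A_F+\beta I)^TP+P(A_F+\beta I)\prec0,\quad P\succ0. \tag{1.1}
$$
The same problem is used there to find stabilizing gains for $\mathcal H_2$ and $\mathcal H_\infty$ synthesis. Its constraints degenerate where $P$ is singular. We ask whether the method is attracted to such points, and which controllers it can then return.

**Contribution.** We prove three results.

1. On an explicit controllable plant of order two with $C=I$, the method of [9], with its own decomposition and initialization and with exact subproblem solutions, never produces a stabilizing gain (Theorem 3.1). The iterates are bounded and every subproblem satisfies Slater's condition.
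2. Under a generic assumption, a prescribed non-stationary gain becomes a trap after a change of state coordinates (Theorem 4.1). One trap serves all decompositions with a given curvature bound, even if the decomposition changes at every step.
3. With a constraint $P\succeq\eta I$, $\eta>0$, the method is globally convergent in value for state feedback. For output feedback, a limit gain with simple rightmost eigenvalues is stationary (Theorem 5.1). Leaving one of the traps still takes at least a constant times $\eta^{-1/2}$ iterations.

We know of no earlier example of this failure for the convex-concave method. It is similar in spirit to the example of Wächter and Biegler [11] for interior point methods, although here all iterates are feasible.

**Outline of the paper.** Section 2 states the algorithm. Section 3 treats the second-order plant and Section 4 treats general plants and decompositions. Section 5 proves convergence under a lower bound on $P$. Section 6 contains concluding remarks, and one technical proof is given in the Appendix.

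## 2. Preliminaries

Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices. We use $\langle X,Y\rangle=\operatorname{trace}(X^TY)$ and the associated norm. The letter $c$ denotes positive constants that may change from line to line. For $x=(F,P,\beta)$ we put
$$
M:=A_F+\beta I,\qquad \mathcal B(M,P):=M^TP+PM,\qquad W:=-\mathcal B(M,P).
$$
The feasible set of (1.1) is $\mathcal D:=\{x\mid P\succ0,\ W\succ0\}$. On its closure $\overline{\mathcal D}$ we have $P\succeq0$, $W\succeq0$ and $\beta\le-\alpha(F)$. Every point with $P\succ0$ and $W\succeq0$ lies in $\overline{\mathcal D}$, as one sees by lowering $\beta$. The symbol $\Delta$ denotes the increment from the current point.

**Definition 2.1.** An *$L$-overestimate* at $(M^k,P^k)$ is a mapping $\Phi_k:\mathbb R^{n\times n}\times\mathcal S^n\to\mathcal S^n$ that is psd-convex, i.e. convex with respect to $\preceq$, and satisfies
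$$
0\preceq\Phi_k(M,P)-\mathcal B(M,P)\preceq L\big(\|\Delta M\|^2+\|\Delta P\|^2\big)I.
$$

This is a quantitative form of the overestimates of [10]. If $\mathcal B=G-H$ with $G,H$ psd-convex and the second derivative of $H$ bounded, then linearizing $H$ gives an $L$-overestimate. The three decompositions of [9, Lemma 3.1] have $L\le2$. The one implemented in [9] has $H=\frac12(M-P)^T(M-P)$ and gives
$$
\Phi_k=\mathcal B(M,P)+\tfrac12D^TD,\qquad D:=\Delta M-\Delta P. \tag{2.1}
$$
The weighted bounds $\mathcal B+\Delta M^TS_k\Delta M+\Delta P\,S_k^{-1}\Delta P$ with $L^{-1}I\preceq S_k\preceq LI$ are also covered.

**Lemma 2.1.** *If $\Phi_k$ is an $L$-overestimate and $\Phi_k(M,P)\preceq0$, then*
$$
\|\Delta P\,w\|^2\le 8L\,w^TWw+16L^2\|\Delta M\,w\|^2\qquad\text{for all }w\in\mathbb R^n.
$$

*Proof.* Regard $E:=\Phi_k-\mathcal B$ as a function of the increments. Then $\mathcal B(\Delta M,\Delta P)+E$ differs from $\Phi_k$ by an affine mapping, so it is psd-convex. Midpoint convexity between $(\Delta M,\Delta P)$ and $(U,0)$, together with the bounds on $E$, gives
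$$
W\succeq E\succeq\tfrac12\mathcal B(U-\Delta M,\Delta P)-L\|U\|^2I.
$$
For $\|w\|=1$ and $U=\Delta P\,ww^T/(2L)$ this yields
$$
w^TWw\ge\frac{\|\Delta Pw\|^2}{4L}-\|\Delta Mw\|\,\|\Delta Pw\|\ge\frac{\|\Delta Pw\|^2}{8L}-2L\|\Delta Mw\|^2.\qquad\square
$$

Given $\rho>0$ and $\eta\ge0$, the convex subproblem at $x^k$ is
$$
\max_x\ \psi_k(x):=\Delta\beta-\frac\rho2\big(\|\Delta F\|^2+\|\Delta P\|^2\big)\quad\text{s.t.}\quad\Phi_k(M,P)\preceq0,\quad P\succeq\eta I. \tag{2.2}
$$

**Algorithm 1.**

**Initialization:** Fix $L,\rho>0$ and $\eta\ge0$. Choose $x^0\in\overline{\mathcal D}$ with $P^0\succeq\eta I$.

**Iteration $k$:**

- *Step 1:* Choose an $L$-overestimate $\Phi_k$ at $(M^k,P^k)$.
- *Step 2:* If (2.2) has no feasible point with $P\succ0$, set $x^{k+1}:=x^k$. Otherwise let $x^{k+1}$ be any feasible point that attains at least half of the optimal value.

In the second case of Step 2, convexity shows that the feasible set of (2.2) lies in $\overline{\mathcal D}$. Since $\beta\le-\alpha(F)=O(1+\|F\|)$ there, a maximizer exists, and it is unique. A run is *exact* if $x^{k+1}$ is always this maximizer. Since $x^k$ is feasible, every run satisfies
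$$
\frac\rho2\big(\|\Delta F\|^2+\|\Delta P\|^2\big)\le\Delta\beta. \tag{2.3}
$$

The method of [9] is the exact run with (2.1) and $\eta=0$. Its starting point is
$$
F^0=0,\qquad\beta^0=-\tfrac12\lambda_{\max}(A+A^T),\qquad P^0\succ0\ \text{ with }\ W(x^0)\succeq0. \tag{2.4}
$$
In [9] the last inequality is strict. We allow equality so as to include $P^0=I$.

## 3. Failure from the standard starting point

### 3.1. The plant and an auxiliary differential equation

Consider a slow unstable mode driven through a first-order actuator:
$$
A=\begin{bmatrix}a\varepsilon&\varepsilon\\0&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=I. \tag{3.1}
$$
The plant is controllable, so $\inf\alpha=-\infty$. The gain $F=[-a-1,\ 0]$ stabilizes it whenever $a\varepsilon<1$.

Fix $\rho>0$, $a>1$ and a compact set $\mathcal K$ of positive definite matrices on which
$$
1+2P_{11}/P_{22}\le a. \tag{3.2}
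$$
In this section constants depend only on $\rho$, $a$ and $\mathcal K$. We write the rows of $M$ as $(\mu,\varepsilon)$ and $m^T=(m_1,m_2)$, where $\mu=\beta+a\varepsilon$. For $P\in\mathcal S^2$ with $P_{22}>0$ let
$$
q:=P_{12}/P_{22},\qquad\sigma:=P_{11}-qP_{12},\qquad\theta:=1/(1+2\rho\sigma).
$$
Such a matrix is positive semidefinite exactly when $\sigma\ge0$. We shall show that $P^k$ follows a solution of
$$
\dot P_{11}=\theta q,\qquad\dot P_{22}=-2q-\theta q^3,\qquad P(0)=\operatorname{diag}(p_1,p_2), \tag{3.3}
$$
where the independent variable is $t=P_{12}$.

**Lemma 3.1.** *Let $p_1,p_2>0$. There is $t_*>0$ such that the solution of (3.3) exists on a neighborhood of $[-t_*,t_*]$, and $\sigma$ is positive on $(-t_*,t_*)$ with simple zeros at $\pm t_*$. On $[-t_*,t_*]$ one has*
$$
|q|\le q_*:=q(t_*)<1+2p_1/p_2.
$$

*Proof.* The entries $P_{11},P_{22}$ are even in $t$, so let $t>0$. As long as $P_{22}>0$ and $\sigma\ge0$, we have $q>0$, $0<\theta\le1$ and
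$$
\dot q=\frac{1+2q^2+\theta q^4}{P_{22}}>0,\qquad\dot\sigma=\dot P_{11}-2q+q^2\dot P_{22}\le-q,
$$
$$
\frac{d}{dt}(2P_{11}+P_{22})\le0,\qquad\frac d{dt}\big((1+q^2)P_{22}\big)=(2-\theta)q^3+\theta q^5\ge0.
$$
Hence $P_{11}<p_1+p_2/2$ and $p_2/(1+q^2)\le P_{22}\le p_2$. If $q$ reaches $1$, then $t=P_{22}\ge p_2/2$ at that moment. From then on $\sigma\ge0$ gives $q\le P_{11}/t<1+2p_1/p_2$. So while $\sigma\ge0$, the solution and $t=qP_{22}$ stay in a compact part of the domain of (3.3). Therefore $\sigma$ reaches zero at a finite $t_*$, where $\dot\sigma<0$. $\square$

### 3.2. Analysis of one iteration

Let $x^0$ satisfy (2.4) with $P^0\in\mathcal K$. Then $\mu^0=-\varepsilon^2/4+O(\varepsilon^3)$. At $x^0$ we have
$$
W_{11}=O(\varepsilon^2),\qquad W_{12}=P^0_{12}+O(\varepsilon),\qquad W_{22}=O(1),
$$
so $W\succeq0$ forces $P^0_{12}=O(\varepsilon)$.

Let $\gamma$ be the arc $\{P(t)\mid|t|\le t_*\}$ for $(p_1,p_2)=(P^0_{11},P^0_{22})$. These arcs form a compact family. By (3.2) and Lemma 3.1, $c\le q_*\le a-c$. Put $\bar m(P):=-(q,1)^T/\sqrt{1+q^2}$. We call $x$ *$\delta$-close* if
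$$
P\succ0,\quad W\succeq0,\quad\beta\ge\beta^0,\quad\operatorname{dist}(P,\gamma)\le\delta,\quad\|m-\bar m(P)\|\le\delta.
$$

**Lemma 3.2.** *Fix a small $\delta>0$ and let $\varepsilon$ be sufficiently small. Let $x^k$ be $\delta$-close, and consider (2.2) with (2.1) and $\eta=0$. Let $x^{k+1}$ be its solution and $\nu:=\|x^{k+1}-x^k\|$. Then, with coefficients evaluated at $x^{k+1}$:*

*a) Slater's condition holds, $P^{k+1}\succ0$, $\beta^{k+1}-\beta^0=O(\varepsilon)$ and $\nu^2=O(\Delta\beta)$.*

*b) $M(1,-q)^T=O(\nu)$ and $\varepsilon\sigma=O(\nu)$. The multiplier is $\lambda ww^T$ with $w_1=1$ and $1/\lambda=2\sigma+O(\nu)$.*

*c) The quantities $\Delta P_{11}-\theta q\,\Delta P_{12}$, $\ \Delta P_{22}+(2q+\theta q^3)\Delta P_{12}$ and $\Delta(\|m\|^2)$ are all $O(\Delta\beta)$.*

*Proof.* a) Lowering $\beta^k$ slightly gives a Slater point. Put $R:=M^k-P^k$. Expanding (2.1) gives
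$$
\begin{aligned}
2\Phi_k&=(M+P-R)^T(M+P-R)+2(R^TP+PR)\\
&=(M+P+R)^T(M+P+R)-2(R^TM+M^TR).
\end{aligned} \tag{3.4}
$$
The matrix $R$ is Hurwitz, because $R^TP^k+P^kR=-W^k-2(P^k)^2\prec0$. By the first line of (3.4), $\Phi_k\preceq0$ implies $P\succeq0$, so the latter constraint is redundant.

The vector $v=(R_{22},-R_{21})^T$ satisfies $Rv=(\det R)e_1$ with $\det R>0$. The second line of (3.4) thus gives $(Mv)_1\ge0$. Since $R_{22}\le-c$, this means $\mu\le\varepsilon R_{21}/R_{22}=O(\varepsilon)$. Hence $\beta^{k+1}-\beta^0=O(\varepsilon)$, and (2.3) gives $\nu^2=O(\Delta\beta)=O(\varepsilon)$.

At the solution, $(\Phi_k)_{22}=2(\varepsilon P_{12}+m_2P_{22})+O(\nu^2)<0$. The multiplier is nonzero because $\partial\psi_k/\partial\beta=1$. By complementarity it equals $\lambda ww^T$, where $\lambda>0$ and $w$ spans $\ker\Phi_k$. With
$$
b:=(2P+D)w,\qquad z:=(2M-D)w,\qquad\kappa:=\rho/\lambda,
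$$
stationarity in $\beta$, $F$ and $P$ reads
$$
\kappa=\rho\,w^Tb,\qquad\kappa\,\Delta F=-b_2w^T,\qquad\kappa\,\Delta P=-\tfrac12(zw^T+wz^T). \tag{3.5}
$$
Suppose $Pv=0$ for some $v\neq0$. Then $0\ge v^T\Phi_kv=\frac12\|Dv\|^2$, so $Dv=0$ and $v\in\ker\Phi_k$. This gives $b=0$, contradicting (3.5). Hence $P^{k+1}\succ0$.

b) First normalize $\|w\|=1$. By (3.5),
$$
\kappa=O(1),\qquad b_2=O(\kappa\nu),\qquad z=O(\kappa\nu). \tag{3.6}
$$
Since $D=O(\nu)$, we get $Mw=O(\nu)$ and $(Pw)_2=O(\nu)$. We may therefore rescale $w$ by a factor of order one so that $w=(1,-q+O(\nu))^T$. Relations (3.5) and (3.6) remain valid. Now $M(1,-q)^T=O(\nu)$ and $1/\lambda=w^Tb=2\sigma+O(\nu)$. The second row of $\Phi_kw=0$ reads $\varepsilon(Pw)_1+O(\nu)=0$, and $(Pw)_1=\sigma+O(\nu)$.

c) We have $0=w^T\Phi_kw=b^TMw-\frac12z^TDw$, so $b_1(Mw)_1=O(\kappa\nu^2)$ by (3.6). Also $b_1=w^Tb-w_2b_2=(\kappa/\rho)(1+O(\nu))$. The factor $\kappa$ cancels, and $(Mw)_1=O(\nu^2)$ however small $\sigma$ is.

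The $(1,1)$ entry of the last equation in (3.5) becomes
$$
\kappa\,\Delta P_{11}=-z_1=\Delta\beta-\Delta P_{11}+q\,\Delta P_{12}+O(\nu^2).
$$
Since $\kappa=2\rho\sigma+O(\nu)$, this is the first estimate. The same matrix equation shows that the quadratic form $\Delta P$ vanishes on $w^\perp$. Hence
$$
q^2\Delta P_{11}+2q\,\Delta P_{12}+\Delta P_{22}=O(\nu^2),
$$
which gives the second estimate. Finally, $\Delta m=\Delta F^T+\Delta\beta\,e_2$, where $\Delta F^T$ is an $O(\nu)$ multiple of $w$, and $m^Tw=O(\nu)$. This gives the third. $\square$

### 3.3. Behavior of the whole sequence

The errors in Lemma 3.2 c) are proportional to the gain in the objective. They can therefore be summed over arbitrarily many iterations.

**Theorem 3.1.** *Let $\rho$, $a$ and $\mathcal K$ satisfy the conditions above. There are $c,\varepsilon_0>0$ with the following property. For $0<\varepsilon<\varepsilon_0$, consider the exact run of Algorithm 1 on the plant (3.1), with (2.1) and $\eta=0$, from any point (2.4) with $P^0\in\mathcal K$. Then:*

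*a) The iterates are bounded, all $P^k$ are positive definite, and every subproblem satisfies Slater's condition.*

*b) $\alpha(F^k)\ge c\,\varepsilon$ for all $k$. In particular, no iterate is stabilizing.*

*c) $\lambda_{\min}(P^k)\to0$, the norms of the multipliers tend to infinity, and*
$$
\lim_{k\to\infty}\alpha(F^k)=-\lim_{k\to\infty}\beta^k=(a-q_*)\varepsilon+O(\varepsilon^2).
$$

*Proof.* For $P$ near the arcs, let $\Psi(P)\in\mathbb R^2$ be the diagonal at $t=0$ of the solution of the differential equation in (3.3) that passes through $P$. Then $(\Psi,P_{12})$ are smooth coordinates near the arcs, and $\Psi$ is constant along solutions. Fix $\delta<1$ so small that Lemma 3.2 applies and these coordinates are valid within distance $2\delta$ of the arcs. We also require that $|\dot\sigma|\ge c$ on the continuation of each arc up to $|t|=t_*+2\delta$.

For small $\varepsilon$, the point $x^0$ is $\delta$-close. Suppose that $x^0,\dots,x^k$ are $\delta$-close. By Lemma 3.2 and Taylor's formula, each step changes $\Psi$ and $\|m\|^2$ by $O(\Delta\beta)$. The increments $\Delta\beta$ are nonnegative and sum to $O(\varepsilon)$. Thus, with constants independent of $k$,
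$$
\Psi(P^{k+1})=(p_1,p_2)+O(\varepsilon),\qquad\|m^{k+1}\|^2=1+O(\varepsilon).
$$
Since $\sigma(P^{k+1})>0$ and the zeros in Lemma 3.1 are simple, $|P^{k+1}_{12}|\le t_*+O(\varepsilon)$. Together with $m^T(1,-q)^T=O(\sqrt\varepsilon)$ from Lemma 3.2 b), this gives
$$
\operatorname{dist}(P^{k+1},\gamma)=O(\varepsilon),\qquad m^{k+1}=\bar m(P^{k+1})+O(\sqrt\varepsilon). \tag{3.7}
$$
The opposite sign of $m^{k+1}$ is excluded because the step has length $O(\sqrt\varepsilon)$. So $x^{k+1}$ is $\delta$-close, and a) follows by induction.

By (3.7) and $q_*\le a-c$,
$$
\det A_{F^k}=\varepsilon(am_2-m_1-a\beta)=-\varepsilon\left(\frac{a-q}{\sqrt{1+q^2}}+O(\sqrt\varepsilon)\right)\le-c\,\varepsilon.
$$
Since $A_{F^k}$ is bounded, it has a real eigenvalue that is at least $c\varepsilon$. This proves b).

The sequence $\beta^k$ converges, so $\nu\to0$. By Lemma 3.2 b), $\sigma\to0$, $\lambda\to\infty$ and $q\to\mu^\infty/\varepsilon$, where $\mu^\infty:=\lim\mu^k$. By (3.7), the limit of $q$ is $\pm q_*+O(\varepsilon)$. The sign is positive because $\mu^\infty\ge\mu^0=O(\varepsilon^2)$. Finally, $\det M^k\to0$ and the spectrum of $M^k$ lies in the closed left half-plane, so $\alpha(F^k)+\beta^k\to0$. $\square$

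**Remark 3.1.** For $a=3$ the theorem covers $P^0=I$ and the strictly feasible choice $P^0=\left[\begin{smallmatrix}1&\varepsilon\\\varepsilon&1\end{smallmatrix}\right]$. It includes the value $\rho=10^{-2}$ used in [9].

**Remark 3.2.** There is no contradiction with [9, Theorem 4.1], since by c) the primal-dual sequence has no accumulation point. Making the feasible set bounded does not help, because large bounds on the variables are never active.

## 4. Attraction for arbitrary decompositions

We now consider a general plant and a prescribed gain $F_*$.

**Assumption A.1.** The matrix $B$ has full column rank. The rightmost eigenvalues of $A_{F_*}$ consist of one simple real eigenvalue or one simple conjugate pair. They are controllable, and their real invariant subspace $\mathcal V$ satisfies $\mathcal V\cap\operatorname{range}B=\mathcal V\cap\ker C=\{0\}$.

If $1\le n_u\le n-2$ and $n_y\ge2$, this holds for almost all $(A,B,C,F_*)$. In this section and in the Appendix, constants depend only on the plant, $F_*$, $L$ and $\rho$.

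### 4.1. Local coordinates

Let $d:=\dim\mathcal V$. Put $J:=0$ if $d=1$, and $J:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ if $d=2$. Choose reference state coordinates in which
$$
A_{F_*}=\operatorname{diag}(\Lambda_*,A_*),\quad\Lambda_*=\alpha(F_*)I+\omega_*J,\quad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad C=[C_1,\ C_2].
$$
By Assumption A.1, $B_1\ne0$, and $B_2$ and $C_1$ have full column rank.

For $F$ near $F_*$ there is a smooth basis $X=[V,Y]$, equal to $I=[V_*,Y_*]$ at $F_*$, such that
$$
A_FV=V\Lambda,\qquad\Lambda=\alpha(F)I+\omega(F)J,\qquad A_FY=YA_2.
$$
We normalize $V$ by requiring the top block of $V-V_*$ to be symmetric and traceless. The pair $(V,\Lambda)$ exists by the implicit function theorem. Indeed, the mapping
$$
(\dot V,\dot\Lambda)\mapsto A_{F_*}\dot V-\dot V\Lambda_*-V_*\dot\Lambda=\begin{bmatrix}2\omega_*J\dot V_1-\dot\Lambda\\A_*\dot V_2-\dot V_2\Lambda_*\end{bmatrix}, \tag{4.1}
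$$
with $\dot V_1$ symmetric and traceless and $\dot\Lambda\in\operatorname{span}\{I,J\}$, is a bijection onto $\mathbb R^{n\times d}$. The derivative of $\alpha$ at $F_*$ is $\dot F\mapsto\operatorname{trace}(B_1\dot FC_1)/d$. Thus **$\alpha$ is smooth with nonzero gradient near $F_*$**.

Let $\beta_*:=-\alpha(F_*)$, and let $P_{2*}\succ0$ solve $\mathcal B(A_*+\beta_*I,P_{2*})=-I$. Define
$$
x_*:=\big(F_*,\ \operatorname{diag}(0,P_{2*}),\ \beta_*\big).
$$
Near $x_*$ we use the coordinates $(F,g,s,N,K,P_2)$ given by
$$
g:=-\alpha(F)-\beta,\qquad X^TPX=\begin{bmatrix}sI+N&K^T\\K&P_2\end{bmatrix},\qquad\operatorname{trace}N=0.
$$
The blocks of $X^TWX$ are
$$
\begin{aligned}
W_{11}&=2gsI+2(gI+\omega J)N,\\
W_{21}&=-(A_2+\beta I)^TK-K(\Lambda+\beta I),\\
W_{22}&=-\mathcal B(A_2+\beta I,P_2).
\end{aligned} \tag{4.2}
$$
Increasing $g$ and $s$ from zero shows that $x_*\in\overline{\mathcal D}$.

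On $\overline{\mathcal D}$ we have $g,s\ge0$ and $\operatorname{trace}W_{11}=2dgs$. Near $x_*$, the inequality $W\succeq0$ then gives $W_{11}=O(gs)$ and $W_{21}=O(\sqrt{gs})$. The operators acting on $N$ and $K$ in (4.2) are invertible at $x_*$ (and $N=0$ if $d=1$). Hence
$$
N=O(gs),\qquad K=O(\sqrt{gs}). \tag{4.3}
$$

For $\phi\in\mathbb R^{n_u\times d}$, let $Z(\phi)$ solve $A_*Z-Z\Lambda_*=-B_2\phi$, and put $\Gamma\phi:=B_2^TP_{2*}Z(\phi)$. Since $J$ is skew-symmetric, $\langle\phi,\Gamma\phi\rangle=\frac12\|Z(\phi)\|^2$. Thus $\Gamma$ is invertible, and there is $\zeta\neq0$ with
$$
\operatorname{trace}(B_1\phi)/d=\langle\zeta,\Gamma\phi\rangle\qquad\text{for all }\phi.
$$
We define a scalar *height* $y$ and a matrix $\Theta$ by
$$
y:=g+\kappa s+\langle B_2\zeta,K\rangle,\qquad\Theta:=\begin{bmatrix}\kappa\zeta^T/\|\zeta\|^2\\B_2\end{bmatrix}.
$$
By (4.3), we can fix $\kappa>0$ so large that on $\overline{\mathcal D}$ near $x_*$,
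$$
\tfrac12(g+s)\le y=O(g+s),\qquad K=O(y),\qquad N=O(y^2). \tag{4.4}
$$

Let $\mathcal N_\delta$ be the closed ball of radius $\delta$ around $x_*$. Primes refer to a second point $x'$, and $\Delta$ to the increment from $x$ to $x'$.

**Lemma 4.1.** *Let $\delta$ be small, $x\in\overline{\mathcal D}\cap\mathcal N_\delta$ and $x'\in\mathcal N_\delta$. Put $\phi:=\Delta F\,CV'$ and*
$$
e:=\delta\big(|\Delta s|+\|\Delta K\|+\|\phi\|\big)+\|\Delta N\|+y\|\Delta F\|.
$$
*Then $\Delta\alpha=O(\|\phi\|)$ and*
$$
\Delta P\,V'=\begin{bmatrix}\Delta s\,I\\\Delta K-P_{2*}Z(\phi)\end{bmatrix}+O(e), \tag{4.5}
$$
$$
\Delta\beta+\Delta y=\langle\zeta,\Theta^T\Delta P\,V'\rangle+O(e). \tag{4.6}
$$

*Proof.* Subtracting the two invariance equations gives $A_F\Delta V-\Delta V\Lambda-V'\Delta\Lambda=-B\phi$. The operator on the left is within $O(\delta)$ of (4.1). Therefore $\Delta V=O(\|\phi\|)$, and
$$
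\Delta V_2=Z(\phi)+O(\delta\|\phi\|),\qquad\Delta\alpha=\langle\zeta,\Gamma\phi\rangle+O(\delta\|\phi\|).
$$
Now (4.5) follows from $\Delta P\,V'=\Delta(PV)-P\Delta V$, the identity $PV=X^{-T}\left[\begin{smallmatrix}sI+N\\K\end{smallmatrix}\right]$ and (4.4). By (4.5),
$$
\langle\zeta,\Theta^T\Delta P\,V'\rangle=\kappa\Delta s+\langle B_2\zeta,\Delta K\rangle-\Delta\alpha+O(e).
$$
Since $\Delta\beta=-\Delta\alpha-\Delta g$, this is (4.6). $\square$

### 4.2. The state transformation and the trap

Let $Q:=\Theta\,[0,\ B_2^+]$ and $\Pi:=I-Q$, where $^+$ denotes the pseudo-inverse. Then $Q$ is a projector onto $\operatorname{range}\Theta$, and $QV_*=0$. For small $\varepsilon>0$, the matrix $T=\varepsilon^{-1}\Pi+\varepsilon^{-3}Q$ and all matrices sufficiently near it satisfy
$$
T=O(\varepsilon^{-3}),\qquad T^{-1}=O(\varepsilon),\qquad\Pi T=O(\varepsilon^{-1}),\qquad T^{-1}\Theta=O(\varepsilon^3). \tag{4.7}
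$$
We apply Algorithm 1 to the realization $(T^{-1}AT,T^{-1}B,CT)$, but continue to describe points in the reference coordinates. So in (2.2) and Definition 2.1, the matrices $M$, $P$ and $W$ are replaced by $T^{-1}MT$, $T^TPT$ and $T^TWT$.

The next lemma says that a step changes $\beta+y$ very little, while $\beta$ alone can be increased by much more. Maximizing $\beta$ therefore uses up the height $y$. The proof is given in the Appendix.

**Lemma 4.2.** *Let $\varepsilon$ be sufficiently small, $\delta:=\varepsilon^4$, and let $T$ satisfy (4.7). Consider the subproblem at $x\in\overline{\mathcal D}\cap\mathcal N_{\delta/2}$, with $\eta=0$ and any $L$-overestimate.*

*a) Every feasible point $x'\in\overline{\mathcal D}\cap\mathcal N_\delta$ satisfies $\Delta\beta+\Delta y=O\big(\varepsilon^3(y+y')\big)$.*

*b) If $y>0$, there is a feasible point $x'$ with objective value at least $c\,\varepsilon^2y$ and with $T^TP'T\succeq c\,yI$.*

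**Theorem 4.1.** *Let Assumption A.1 hold and let $L,\rho>0$. There is a nonempty open set of state transformations $T$ with the following property. For every neighborhood $\mathcal U$ of $x_*$ there are a neighborhood $\mathcal U_0$ of $x_*$ and $c_0>0$ such that every run of Algorithm 1 on the transformed plant with $x^0\in\mathcal U_0$ satisfies:*

*a) If $\eta=0$, the run stays in $\mathcal U$ and converges R-linearly to a point with $\beta^\infty=-\alpha(F^\infty)$ and $\nabla\alpha(F^\infty)\ne0$.*

*b) If $\eta>0$, then $x^k\in\mathcal U$ for all $k\le c_0\eta^{-1/2}$.*

*The set $\mathcal U_0\cap\mathcal D$ of strictly feasible starting points is open and nonempty.*

*Proof.* Fix $\varepsilon$, $\delta$ and $T$ as in Lemma 4.2. We may assume that $\mathcal U\subseteq\mathcal N_{\delta/2}$ and that $\nabla\alpha\neq0$ on $\mathcal N_\delta$.

Let $x=x^k\in\mathcal U$ have small height $y$, and let $x'$ lie on the segment $[x^k,x^{k+1}]$. Then $x'\in\overline{\mathcal D}$ is feasible, and $\psi_k(x')\ge0$ by concavity. If $x'\in\mathcal N_\delta$, Lemma 4.2 a) gives
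$$
\Delta\beta+\big(1-O(\varepsilon^3)\big)y'\le\big(1+O(\varepsilon^3)\big)y. \tag{4.8}
$$
Hence $\Delta\beta\le2y$, and $\psi_k(x')\ge0$ yields $\|x'-x\|=O(\sqrt y)$. So for small $y$ the segment cannot reach the boundary of $\mathcal N_\delta$. Both estimates therefore hold for $x'=x^{k+1}$.

Let $\eta=0$. Lemma 4.2 b) and Step 2 give $\Delta\beta\ge c\varepsilon^2y_k$, which is trivially true if $y_k=0$. With (4.8) we obtain
$$
y_{k+1}\le(1-c\varepsilon^2)y_k,\qquad\|x^{k+1}-x^k\|=O(\sqrt{y_k}).
$$
These steps have total length $O(\varepsilon^{-2}\sqrt{y_0})$. If $\mathcal U_0$ is small, induction shows that the run stays in $\mathcal U$ and converges R-linearly. By (4.4), $g\to0$. This proves a).

Let $\eta>0$. The point in Lemma 4.2 b) remains feasible when $cy_k\ge\eta$. Otherwise (4.8) gives $y_{k+1}\le2y_k=O(\eta)$. Hence $y_k\le(1-c\varepsilon^2)^ky_0+O(\eta)$, and the first $k$ steps have total length $O(\varepsilon^{-2}\sqrt{y_0}+k\sqrt\eta)$. This proves b). The last assertion holds because $x_*\in\overline{\mathcal D}$. $\square$

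**Remark 4.1.** If $\alpha(F_*)>0$ and $\mathcal U$ is small, the runs in a) never stabilize the plant. The transformation $T$ depends on $F_*$, $L$ and $\rho$, and it may be ill-conditioned. Theorem 3.1 shows that, for the decomposition (2.1), failure also occurs in natural coordinates and from $P^0=I$.

## 5. Convergence with a lower bound on the Lyapunov matrix

In this section $\eta>0$. Since the constraints of (1.1) are homogeneous in $P$, the bound $P\succeq\eta I$ does not change the optimal value. However, the iterates may be unbounded and the condition number of $P^k$ may still diverge, so theorems that assume bounded level sets do not apply.

We use instead the divergence of the harmonic series, as in the construction of Cerami sequences in critical point theory. Let $N_k:=1+\|x^k\|$. Constants may depend on the run, but not on $k$.

**Lemma 5.1.** *Suppose that for all large $k$ there are real matrices $X=O(1)$, $\dot F=O(N_k)$ and $0\preceq P_1=O(N_k)$ such that, at $x^k$,*
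$$
\mathcal B(E,P)+\mathcal B(M,P_1)\preceq P,\qquad\text{where}\quad E:=B\dot FC+I-(XM-MX). \tag{5.1}
$$
*Then $\beta^k\to+\infty$.*

*Proof.* Adding a multiple of $I$ to $X$ does not change $E$, so we may assume $X+X^T\preceq-I$. Consider
$$
x(t):=x^k+t\big(\dot F,\ P_1-X^TP-PX,\ \tfrac14\big),\qquad S:=I-tX.
$$
Along this line $\dot M=XM-MX+E-\frac34I$. The derivative of $\mathcal B$ at $t=0$ is therefore
$$
X^TW+WX+\mathcal B(E,P)+\mathcal B(M,P_1)-\tfrac32P.
$$
For $t\ge0$, using (5.1) and $S^TS\succeq(1+t)I$, we obtain at $x(t)$
$$
\Phi_k\preceq-S^TWS-\tfrac t2P+O(t^2N_k^2)I\preceq\big(-\tfrac{\eta t}2+O(t^2N_k^2)\big)I,
$$
$$
P(t)\succeq S^TPS-O(t^2N_k)I\succeq\big(\eta+\eta t-O(t^2N_k)\big)I.
$$
For $t=c/N_k^2$ with $c$ small, $x(t)$ is feasible and $\psi_k(x(t))\ge t/8$. Hence $\beta^{k+1}-\beta^k\ge c/N_k^2$.

If $\beta^k$ were bounded, (2.3) and the Cauchy-Schwarz inequality would give $N_k^2=O(k+1)$. The increments of $\beta^k$ would then have infinite sum, a contradiction. $\square$

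**Theorem 5.1.** *Consider any run of Algorithm 1 with $\eta>0$.*

*a) If $C=I$, then both $-\beta^k$ and $\alpha(F^k)$ tend to $\inf_F\alpha(F)\in[-\infty,\infty)$.*

*b) Let $C$ be arbitrary. If $F^k\to F^\infty$ and the rightmost eigenvalues of $A_{F^\infty}$ are simple, then $\beta^k\to-\alpha(F^\infty)$ and $F^\infty$ is a Clarke stationary point of $\alpha$.*

*Proof.* a) Since $\alpha(F^k)\le-\beta^k$, it suffices to exclude $\lim\beta^k<-\inf\alpha$. Assume that this inequality holds.

A preliminary feedback makes the controllable and uncontrollable spectra disjoint, so the two parts can be decoupled. Brunovský's normal form [1] for the controllable part then gives a gain $K_0$ and a basis with
$$
A_0:=A+BK_0=\operatorname{diag}(A_c,A_u).
$$
Here $A_u$ carries the uncontrollable eigenvalues. The matrix $A_c$ is a direct sum of chains $A_0v_1=0$, $A_0v_{j+1}=v_j$ $(j<\ell)$, whose last vectors $v_\ell$ span $\operatorname{range}B$.

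Let $\Pi$ be the projector onto the second summand along the first. Define $X$ by $Xv_j=-jv_{j+1}$ for $j<\ell$ and $Xv_\ell=0$ on each chain, and by $X=0$ on the second summand. Then $XB=0$ and $XA_0-A_0X=I-\Pi+BK_1$ for some $K_1$. The choice $\dot F:=K_1-(F^k-K_0)X$ gives $E=\Pi$.

We have $\Pi M=(A_0+\beta I)\Pi$, and $A_u+\beta^kI$ is Hurwitz uniformly in $k$. Therefore
$$
P_1:=\|P\|\int_0^\infty e^{M^T\tau}\Pi^T\Pi e^{M\tau}\,d\tau
$$
is $O(N_k)$ and satisfies $\mathcal B(M,P_1)=-\|P\|\Pi^T\Pi\preceq-\Pi^TP\Pi$. Now (5.1) follows from $(I-\Pi)^TP(I-\Pi)\succeq0$. Lemma 5.1 gives $\beta^k\to\infty$, a contradiction.

b) Here $\beta^k$ is bounded, so $M^k\to M^\infty$. The eigenvalues of $M^\infty$ on the imaginary axis, if any, are simple. Let $\Pi_1,\dots,\Pi_r$ be the spectral projectors of $M=M^k$ for the eigenvalues tending to them, and let $\Pi_0:=I-\sum_{j\ge1}\Pi_j$. All these projectors converge as $k\to\infty$.

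Suppose that the conclusion fails. Then either $r=0$, or zero is not in the convex hull of the gradients of the real parts of the rightmost eigenvalues at $F^\infty$. In both cases there is a fixed $\dot F$ such that $U:=B\dot FC+I$ satisfies, for large $k$,
$$
\Pi_jU\Pi_j=\gamma_j\Pi_j,\qquad\operatorname{Re}\gamma_j\le0,\qquad j=1,\dots,r.
$$
Solving Sylvester equations for the off-diagonal blocks of $U$ gives a real bounded $X$ for which $E=\sum_{j\ge0}\Pi_jU\Pi_j$. With $^H$ denoting the conjugate transpose,
$$
\Pi_j^H\mathcal B(E,P)\Pi_j=2\operatorname{Re}\gamma_j\;\Pi_j^HP\Pi_j\preceq0,\qquad j\ge1.
$$
The operator $\mathcal B(M,\cdot)$ preserves each block $\Pi_i^H(\cdot)\Pi_j$, and it is uniformly invertible there unless $i=j\ge1$. So there is a real symmetric $P_1=O(\|P\|)$ for which $\mathcal B(M,P_1)$ cancels all other blocks of $\mathcal B(E,P)$. Then $\mathcal B(E,P)+\mathcal B(M,P_1)\preceq0$.

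It remains to make $P_1$ positive semidefinite. The real matrix
$$
P_0:=\sum_{j\ge1}\Pi_j^H\Pi_j+\int_0^\infty\Pi_0^Te^{M^T\tau}e^{M\tau}\Pi_0\,d\tau
$$
is bounded and uniformly positive definite, and $\mathcal B(M,P_0)\preceq0$. Adding a suitable $O(\|P\|)$ multiple of $P_0$ gives $P_1\succeq0$ and preserves (5.1). Lemma 5.1 now contradicts the boundedness of $\beta^k$. $\square$

**Remark 5.1.** By a), every $\eta>0$ leads to a stabilizing gain for the plant (3.1). By Theorem 3.1 a), however, any finite part of the failing run is unchanged when $\eta$ is small enough. The number of iterations needed thus tends to infinity as $\eta\to0$. For small $\eta$, a fixed stopping tolerance on the step length is met at a gain that is not stabilizing.

## 6. Concluding remarks

On the spectral abscissa problem, the convex-concave method can buy progress in the decay rate by shrinking the smallest eigenvalue of the Lyapunov matrix, until no further progress is possible. This happens on a controllable plant of order two from the standard starting point, and no family of decompositions with bounded curvature avoids it on all plants. The margin used to impose $P\succ0$ is therefore a parameter on which convergence depends.

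The threshold $\varepsilon_0$ in Theorem 3.1 has not been made explicit. Two questions remain open. One is whether overestimates whose weights are allowed to degenerate together with $P^k$ can remove both the traps and the delay. The other is whether Theorem 5.1 b) extends to multiple rightmost eigenvalues.
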